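# Asymptotic Normality at Typical Parameters for Mixed Membership Stochastic Blockmodels with Bounded Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed membership stochastic blockmodels describe overlapping communities in networks with several types of nodes. Existing likelihood theory for blockmodels needs degrees large enough to recover the memberships. We study bounded average degree, where consistent recovery is impossible. The numbers of types and groups are arbitrary but fixed, and each block of the link matrix is either zero or positive. We assume a generic rank condition, which excludes exactly degree-balanced designs. We prove that the marginal likelihood is locally asymptotically normal whenever the degree scale lies outside an exceptional set. This set depends on the number of nodes $n$, and its Lebesgue measure tends to zero. No lower bound on the signal strength is required. Outside exceptional sets of the same kind, we obtain a Bernstein–von Mises theorem for the link matrix and the Dirichlet parameters, and the optimal power for detecting order $\sqrt n$ mixed nodes in an otherwise pure network.

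**Keywords:** Bernstein–von Mises theorem, cavity method, heterogeneous network, local asymptotic normality, mixed membership model, sparse network.

## 1 Introduction

Many networks link objects of different kinds, such as authors and conferences, and one object may take part in several communities. The mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008) gives each node a probability vector over groups. Huang et al. (2020) extended it to heterogeneous networks and estimated the link matrix from a variational approximation to the marginal likelihood. Their theory concerns the group labels. It assumes an edge density much larger than $n^{-1/4}$ and only $\lfloor\sqrt n\rfloor$ nodes with more than one membership. In their bibliographic data, however, each author has only a few links and mixed membership is common. This raises the question of whether likelihood and posterior inference for the parameters is valid in a sparse network.

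For pure memberships, Celisse et al. (2012) proved consistency results for likelihood and variational estimators in dense networks. Bickel et al. (2013) proved local asymptotic normality (LAN) when the average degree grows faster than $\log n$. In that regime the labels can be recovered exactly, and the marginal likelihood behaves like the likelihood with observed labels. With bounded degrees, the memberships remain uncertain and are dependent under the posterior. The results of Le Cam and Yang (1988) on LAN under loss of information do not cover this dependence. For the MMSB, Zhong et al. (2025) studied variational approximations to the posterior of the latent variables with the parameters held fixed.

Several other questions have been answered at bounded degree. Bickel et al. (2011) and Mossel et al. (2015) estimated parameters from subgraph counts, and Hopkins and Steurer (2017) obtained partial recovery of mixed memberships. Decelle et al. (2011) proposed likelihood inference through belief propagation. The leading term of the log likelihood, which has order $n$, has been studied for several classes of blockmodels (Coja-Oghlan et al., 2018; Dominguez and Mourrat, 2024). Belief propagation has at most one nontrivial fixed point for two symmetric pure groups (Yu and Polyanskiy, 2022), but uniqueness can fail with four or more groups (Gu and Polyanskiy, 2023). Posterior normality depends on changes of order one in the log likelihood, which these results do not resolve. To our knowledge, no general LAN theorem is available at bounded degree, even for the pure homogeneous blockmodel.

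In this paper we prove such a theorem for any fixed numbers of types and groups. We assume that the blocks of the link matrix are zero or positive and that a generic rank condition holds. The conclusion is valid outside an $n$-dependent set of degree scales with vanishing measure. We assume neither a signal threshold nor uniqueness of a belief propagation fixed point. With the same kind of exception, the exact posterior of the parameters is asymptotically normal once label switching is removed. We also show that the number $\sqrt n$ in the assumption of Huang et al. (2020) is the order at which mixed nodes become detectable in a sparse network.

The main step is to show that the observed information concentrates. We compare networks that differ by one node, as in the cavity method (Aizenman et al., 2003; Coja-Oghlan et al., 2018). We control posterior correlations by adding observations, an idea used by Montanari (2008). These steps give a linear equation for the response of the posterior means to a change of parameter. The equation might have many solutions. A symmetry identity shows that all of them give the same information, so no stability or invertibility condition is needed. The identity reflects the stationarity of the Bethe free energy (Yedidia et al., 2005).

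Section 2 defines the model, and Section 3 introduces the likelihood quantities. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the supplementary material that follows Section 5.

## 2 The mixed membership stochastic blockmodel

### 2.1 Heterogeneous model

There are $n$ nodes, $m$ types and $K$ groups. The types are observed and are drawn independently with fixed positive probabilities $\zeta_1,\dots,\zeta_m$. A node $p$ of type $i$ receives a membership vector $\boldsymbol\pi_p\sim\mu_i$, independently of the other nodes. Here $\mu_i$ is any probability measure on the simplex in $\mathbb R^K$. The usual choice is $\text{Dirichlet}_K(\boldsymbol\alpha_i)$, and a measure on the vertices of the simplex gives a pure blockmodel.

Independently for each pair $p<q$, of types $i$ and $j$, we draw

$$
\begin{aligned}
\boldsymbol z_{p,q,1}&\sim\text{Multinomial}_K(\boldsymbol\pi_p),\qquad
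\boldsymbol z_{p,q,2}\sim\text{Multinomial}_K(\boldsymbol\pi_q),\\
Y_{pq}&\sim\text{Bernoulli}\big(t\,\boldsymbol z_{p,q,1}^TB_{ij}\boldsymbol z_{p,q,2}/n\big).
\end{aligned}
$$

The $K$-by-$K$ blocks $B_{ij}$ form a symmetric matrix $B$ of order $r=mK$. The degree scale $t>0$ could be absorbed into $B$. We keep it in order to describe the exceptional set.

### 2.2 Bilinear form of the model

Let $x_p\in\mathbb R^r$ have $\boldsymbol\pi_p$ in the block of its type and zeros elsewhere. Write $\mathcal X_i$ for the simplex in block $i$ and $\mathcal X=\bigcup_i\mathcal X_i$. We regard $\mu_i$ as a measure on $\mathcal X_i$, so the $x_p$ are independent with law $\mu=\sum_i\zeta_i\mu_i$. Given $x=(x_1,\dots,x_n)$, the links are independent with means $W_{pq}/n$, where

$$
W(y,y')=t\,y^TBy',\qquad W_{pq}=W(x_p,x_q).
$$

## 3 Posterior inference and parameter estimation

### 3.1 Marginal likelihood

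The data $G$ consist of the types $i(p)$ and the links $Y$. Up to a factor free of $B$ and the $\mu_i$, the marginal likelihood is

$$
L(G)=\int\prod_{p<q}\Big(\frac{W_{pq}}n\Big)^{Y_{pq}}\Big(1-\frac{W_{pq}}n\Big)^{1-Y_{pq}}\prod_p\mu_{i(p)}(dx_p).
\tag{3.1}
$$

By the posterior of the parameters we always mean the exact posterior based on (3.1).

### 3.2 Score and information

It is convenient to define the score through the *Poisson version* of the model, in which $Y_{pq}$ is Poisson with mean $W_{pq}/n$. Denote its marginal likelihood by $\tilde L$.

A direction consists of a symmetric matrix $\dot B$, vanishing on the zero blocks of $B$, and finite signed measures $\dot\mu_i$ of total mass zero. Let $\partial$ denote differentiation along the line $(B+\epsilon\dot B,\ \mu_i+\epsilon\dot\mu_i)$ at $\epsilon=0$. Define

$$
\Delta_n=\frac{\partial\log\tilde L}{\sqrt n},\qquad
J_n=-\frac{\partial^2\log\tilde L}{n},\qquad
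I_n=\tilde E\Delta_n^2=\tilde EJ_n,
\tag{3.2}
$$

where $\tilde E$ is expectation in the Poisson version. For a vector parameter, $\Delta_n$ and $I_n$ denote the corresponding vector and matrix.

## 4 Theoretical properties

Let $\Sigma_i=\int_{\mathcal X_i}yy^T\mu(dy)$, and let $\mathbf 1\in\mathbb R^r$ be the vector of ones. We use the following assumptions.

**Assumption 4.1.** *Each block $B_{ij}$ is zero or has only positive entries. Every type has at least one nonzero block.*

**Assumption 4.2.** *The vectors $\Sigma_{i_1}B\Sigma_{i_2}B\cdots B\Sigma_{i_k}\mathbf 1$, for $k\ge1$ and $i_1,\dots,i_k\in\{1,\dots,m\}$, span $\mathbb R^r$.*

**Assumption 4.3.** *The path $\vartheta\mapsto(B_\vartheta,\mu_{1,\vartheta},\dots,\mu_{m,\vartheta})$, $0\le\vartheta\le\vartheta_0$, starts at $(B,\mu_1,\dots,\mu_m)$. It keeps the zero blocks of $B$ zero and the other blocks positive. It is twice continuously differentiable, with the total variation norm on measures.*

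Assumption 4.1 allows bipartite networks. The vectors in Assumption 4.2 measure the association between the membership of a node and its number of paths with a given type sequence. Such sequences are the meta-paths of Sun and Han (2012). For $K\ge2$, the assumption fails if all groups within each type have the same expected degree to each type. It holds generically, in the following sense.

**Proposition 4.1.** *Fix a pattern of zero blocks allowed by Assumption 4.1, and suppose that $\sum_i\Sigma_i$ is nonsingular. Then Assumption 4.2 holds for Lebesgue almost every $B$ with that pattern.*

We can now state the main result. It concerns the Bernoulli model, and $L_\vartheta$ denotes the likelihood (3.1) along the path.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold, and let $\mathcal T\subset(0,\infty)$ be a compact interval. There are sets $\mathcal T_n\subset\mathcal T$ with $\mathrm{Leb}(\mathcal T\setminus\mathcal T_n)\to0$ such that, for all degree scales $t_n\in\mathcal T_n$ and every fixed $h\ge0$,*

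$$
\log\frac{L_{h/\sqrt n}(G)}{L_0(G)}=h\Delta_n-\frac{h^2}2I_n+o_P(1)
\tag{4.1}
$$

*under $\vartheta=0$. Here $\Delta_n$ and $I_n$ are given by (3.2) for the initial direction of the path. The sequence $I_n$ is bounded, and $\Delta_n$ converges in law to $N(0,I)$ along every subsequence on which $I_n\to I$.*

For the first corollary, take $t=1$ and Dirichlet memberships, and fix a pattern of zero blocks. Let $\theta$ consist of the free entries of $B$ and of $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_m$. If the $\boldsymbol\alpha_i$ are known, they are omitted from $\theta$.

**Corollary 4.1.** *Let $\Theta$ be a bounded open set of parameters satisfying Assumption 4.1, no two of which differ by a relabeling of groups within types. Let the prior have a continuous positive density on $\Theta$. There are sets $\Theta_n\subset\Theta$ with $\mathrm{Leb}(\Theta\setminus\Theta_n)\to0$ on which $I_n=I_n(\theta)$ is nonsingular and*

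$$
\sup_{\theta\in\Theta_n}E_\theta\Big\|\Pi(\cdot\mid G)-N\Big(\theta+\frac{I_n^{-1}\Delta_n}{\sqrt n},\ \frac{I_n^{-1}}n\Big)\Big\|_{\rm TV}\to0 .
$$

*Moreover, $I_n^{-1/2}\Delta_n$ is asymptotically standard normal along every sequence $\theta_n\in\Theta_n$.*

The second corollary concerns the detection of overlap. Under the null hypothesis, each $\mu_i$ is supported on the $K$ vertices of $\mathcal X_i$ and gives positive mass to all of them. Under the alternative, $\mu_i$ is replaced by $(1-\epsilon_n)\mu_i+\epsilon_n\nu_i$, where $\nu_i$ is a fixed probability measure on $\mathcal X_i$ with no mass at the vertices. The expected number of mixed nodes is then $n\epsilon_n$.

**Corollary 4.2.** *Let $K\ge2$ and $\epsilon_n\to0$, and suppose the null model satisfies Assumptions 4.1 and 4.2.*

*(a) If $\sqrt n\,\epsilon_n\to0$, then for every $t>0$ the two laws of $G$ merge in total variation.*

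*(b) If $\sqrt n\,\epsilon_n\to\infty$, then for every $t>0$ a test based on finitely many tree counts has both error probabilities tending to zero.*

*(c) If $\epsilon_n=h/\sqrt n$ and $t_n\in\mathcal T_n$ as in Theorem 4.1, the most powerful test of level $a\in(0,1)$ has power*

$$
\Phi\big(h\sqrt{I_n}-\Phi^{-1}(1-a)\big)+o(1).
$$

*Here $\Phi$ is the standard normal distribution function, and $I_n$ is bounded away from zero and infinity.*

## 5 Discussion

We have shown that, at most parameter values, the exact posterior of a correctly specified sparse MMSB is approximately normal. Its covariance matches the asymptotic sampling covariance of its center. This holds although the individual memberships cannot be estimated consistently.

The results have three limitations. First, the exceptional set depends on $n$. We prove convergence in measure over the parameter, and we do not prove it at every fixed parameter. We also do not prove that $I_n$ converges, although Proposition S1 identifies its limit points at regular degree scales. Second, Assumption 4.2 excludes exactly balanced designs, including those simulated by Huang et al. (2020). Third, the results concern the exact likelihood and give no guarantee for the variational EM algorithm. It would be useful to know when an efficient algorithm attains the information $I_n$.

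## Supplementary Material

In Sections S1–S4 we work with the Poisson version and write $E$ for its expectation. The parameter, the direction and $t$ may depend on $n$. We assume that they converge, with measures converging in total variation and the zero blocks fixed. The limit satisfies $t>0$ and Assumptions 4.1 and 4.2.

Write $\langle f\rangle=E[f\mid G]$ and $\bar f=f-\langle f\rangle$, and let $\mathrm{Cov}$ denote posterior covariance. Put

$$
\xi_p=\langle x_p\rangle,\qquad \delta_p=\partial\xi_p,
$$

and let $\mathcal P_n$ be the empirical measure of $\xi_1,\dots,\xi_n$. Norms $\|\cdot\|_b$ refer to the joint law of all the variables. We write $X=O_*(a_n)$ if $\|X\|_b\le C_ba_n$ for every finite $b$. A dot denotes the derivative in the parameter with all other arguments fixed. Terms with $W$ in a denominator are omitted on zero blocks.

### S1 Preliminary estimates

The network can be generated from independent variables $\omega_p=(x_p,(U_{pq})_{q<p})$, where the $U_{pq}$ are uniform. Changing $\omega_p$ affects only node $p$ and its links. Burkholder's inequality for the Doob martingale therefore gives

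$$
F-EF=O_*(\sqrt n)\quad\text{if deleting any one node changes $F$ by $O_*(1)$.}
\tag{S.1}
$$

This applies to tree counts and to sums of bounded functions of neighborhoods of fixed radius, since neighborhood sizes are $O_*(1)$. It also holds in the Bernoulli version.

For $y\in\mathcal X_{i(p)}$, let $f^{p\to y}$ be the function $f$ with $x_p$ replaced by $y$. Define

$$
\begin{aligned}
\rho_p(y)&=\prod_{q\ne p}\Big(\frac{W(y,x_q)}{W_{pq}}\Big)^{Y_{pq}}e^{-(W(y,x_q)-W_{pq})/n},\\
s_p&=\int\rho_p\,d\dot\mu_{i(p)}+\frac12\sum_{q\ne p}\Big(Y_{pq}\frac{\dot W_{pq}}{W_{pq}}-\frac{\dot W_{pq}}n\Big),\qquad S=\sum_ps_p,\\
\mathcal Df&=\sum_p\int\rho_p(y)(f^{p\to y}-f)\,\dot\mu_{i(p)}(dy),\qquad
\mathcal Af=\dot f+Sf+\mathcal Df .
\end{aligned}
$$

The product rule gives $\partial(\tilde L\langle f\rangle)=\tilde L\langle\mathcal Af\rangle$. This does not require $\dot\mu_i\ll\mu_i$. It remains valid at nearby points of the line, so it can be applied twice. In particular,

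$$
\partial\log\tilde L=\langle S\rangle,\qquad nJ_n=\langle S\rangle^2-\langle\mathcal AS\rangle,
$$

and

$$
\partial\langle f\rangle=\langle\dot f\rangle+\partial_*\langle f\rangle,\qquad\text{where }\ \partial_*\langle f\rangle=\langle f\bar S\rangle+\langle\mathcal Df\rangle .
\tag{S.2}
$$

**Lemma S1.** *We have $S=O_*(\sqrt n)$ and $\mathcal AS=O_*(n)$. Hence $\Delta_n$ and $J_n$ are $O_*(1)$.*

*Proof.* Let $\Lambda_p=C^{1+\deg p}$, which is $O_*(1)$. For $C$ large, it bounds $\rho_p$, $\dot\rho_p$, $s_p$ and $\dot s_p$. Replacing $x_p$ within its simplex, or deleting node $p$, changes $s_q$ and $\rho_q(y)$ by at most

$$
\Lambda_q\big(1_{\{q=p\}}+Y_{pq}+1/n\big).
\tag{S.3}
$$

It therefore changes $S$ by $O_*(1)$. Since $E[\rho_p(y)\mid x]=1$ and $\dot\mu_i$ has mass zero, $ES=0$. Now (S.1) gives the first claim. Both $\dot S$ and $\mathcal DS$ are sums of $n$ terms that are $O_*(1)$, which gives the second. ∎

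In the proof of Theorem 4.1, Assumption 4.2 is used only through the next lemma.

**Lemma S2.** *There are bounded vectors $H_q\in\mathbb R^r$, each a function of a neighborhood of $q$ in $G$ of fixed radius, and bounded deterministic vectors $a_i$ and matrices $M_i$, such that*

$$
x_p=a_{i(p)}+\frac1n\sum_{q\ne p}M_{i(p)}H_qW_{pq}+e_p,
\tag{S.4}
$$

*where $e_p=O_*(n^{-1/2})$ and $\mathcal De_p=O_*(1)$.*

*Proof.* Let $c_q$ count the paths from $q$ with type sequence $i_1,\dots,i_k$. Then

$$
E[x_qc_q]=t^{k-1}\Sigma_{i_1}B\cdots B\Sigma_{i_k}\mathbf 1+O(1/n).
$$

Choose $r$ sequences whose limiting vectors form a basis. The counts have bounded second moments, so the vectors remain a basis after the counts are truncated at a large constant. A linear transformation of the truncated counts gives bounded $H_q$ with $E[H_qx_q^T]=\mathrm{Id}$.

The spanning vectors in block $i$ have the form $\Sigma_i\mathbf 1$ or $\Sigma_iBv$. Hence $\Sigma_i$ is invertible on that block, and the block is spanned by the projections of $\mathbf 1$ and of the range of $B$. It follows that $y\mapsto By$ is injective on the affine hull of $\mathcal X_i$. We can therefore write $y=a_i+tM_iBy$ on $\mathcal X_i$. Then (S.4) holds with

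$$
e_p=tM_{i(p)}\Big(\mathrm{Id}-\frac1n\sum_{q\ne p}H_qx_q^T\Big)Bx_p .
$$

The first bound follows from (S.1). The second holds because replacing $x_q$ changes $e_p$ by $O(1/n)$ if $q\ne p$, and by $O(1)$ if $q=p$. ∎

### S2 Regular degree scales

We couple all degree scales by letting links arrive on the pair $e=\{p,q\}$ at rate $w_e/n$, where $w_e=x_p^TBx_q$. Let $G_t$ be the data at time $t$. The arrival times carry no information beyond $G_t$. Given the observed past, the intensity on $e$ is $\langle w_e\rangle/n$. An arrival on $e$ changes a posterior mean $\langle f(x)\rangle$ by

$$
\mathrm{Cov}(f,w_e)/\langle w_e\rangle .
\tag{S.5}
$$

Let $\phi(w)=w\log w$, and define

$$
v_n(t)=\operatorname{avg}_eE\big[\phi(w_e)-\phi(\langle w_e\rangle)\big].
$$

The process $\langle w_e\rangle$ is a bounded martingale with jumps (S.5), and $\phi$ is strongly convex on its range. Therefore

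$$
-v_n'(t)\ge cn\operatorname{avg}_{e,f}E\,\mathrm{Cov}(w_e,w_f)^2 .
\tag{S.6}
$$

By the likelihood formula for counting processes, the score is the compensated sum of the jumps $\partial\log\langle w_e\rangle$. Therefore

$$
I_n'(t)=\frac1{n^2}\sum_eE\frac{(\partial\langle w_e\rangle)^2}{\langle w_e\rangle}.
\tag{S.7}
$$

Thus $-v_n$ and $I_n$ are nondecreasing, and they are uniformly bounded on bounded intervals. Put $\psi_n=I_n-v_n$. Call $t$ *regular* with constant $C_0$ if

$$
\psi_n(t+\eta)-\psi_n(t)\le C_0\eta\qquad\text{for all }0<\eta\le1 .
$$

By the Hardy–Littlewood maximal inequality, the other values in a compact interval have measure at most $C/C_0$, uniformly in $n$. **Until the end of Section S4, $t$ is regular for every $n$, with a fixed constant $C_0$.**

Let $x^1,x^2$ be independent draws from the posterior. Define the bounded variables

$$
R=\frac1n\sum_p(\bar x_p^1)^T\bar x_p^2,\qquad
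\Omega=\sum_{l\in\mathbb Z^r}(1+|l|)^{-r-2}\Big|\frac1n\sum_pe^{\mathrm i\,l^T\xi_p}\,\bar x_p\Big| .
$$

**Lemma S3.** *We have $E\langle R^2\rangle\le C/n$, $E|\delta_p|^2\le C$ and $E\Omega^2\le C/n$.*

*Proof.* By (S.6), $\operatorname{avg}_{e,f}E\,\mathrm{Cov}(W_e,W_f)^2\le C/n$. Substituting (S.4), first in one argument and then in the other, gives

$$
\operatorname{avg}_{p,f}E|\mathrm{Cov}(x_p,W_f)|^2\le\frac Cn,\qquad
\operatorname{avg}_{p,q}E|\mathrm{Cov}(x_p,x_q)|^2\le\frac Cn .
\tag{S.8}
$$

With the Frobenius norm, the last average equals $E\langle R^2\rangle$.

By (S.7) and (S.2), $\operatorname{avg}_eE(\partial_*\langle W_e\rangle)^2\le C$. Lemmas S1 and S2 give $\partial_*\langle e_p\rangle=O_*(1)$. Applying $\partial_*\langle\cdot\rangle$ to (S.4) proves the bound on $\delta_p$.

For the third bound we use a consequence of the Kabanov–Skorohod isometry (Last, 2016). If the $Y_e$ are independent Poisson variables with means $\lambda_e$ and the functions $u_e$ are bounded, then

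$$
E\Big|\sum_eY_eu_e(Y-1_e)-\sum_e\lambda_eu_e(Y)\Big|^2
\le\sum_e\lambda_eE|u_e|^2+\sum_{e,f}\lambda_e\lambda_fE|D_fu_e|^2,
$$

where $D_fu=u(Y+1_f)-u(Y)$. Apply this given $x$, with $\lambda_e=W_e/n$ and

$$
u_{pq}=g(\xi_p)^TM_{i(p)}H_q+g(\xi_q)^TM_{i(q)}H_p .
$$

Here $g$ is any function whose supremum and Lipschitz constant are at most $C_g$.

By (S.5) and (S.8), $\sum_fE\lambda_f|D_f\xi_p|^2\le C$. The same bound holds for $H_p$, because $D_fH_p=0$ unless $f$ touches the neighborhood of $p$. The right side of the inequality therefore has mean at most $CC_g^2n$. By (S.4),

$$
\sum_e\lambda_eu_e(Y)=\sum_pg(\xi_p)^T(x_p-a_{i(p)}-e_p).
$$

Hence $\sum_pg(\xi_p)^Tx_p$ is within $CC_g\sqrt n$ in $L^2$ of a function of $G$. Its expected posterior variance is at most $CC_g^2n$. Taking trigonometric $g$ gives $\|\Omega\|_2\le Cn^{-1/2}\sum_l(1+|l|)^{-r-1}$, and the series converges. ∎

We will use the following consequence repeatedly. Let $q$ be a uniform node, independent of $(x,G)$ and of a variable $F$. Since

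$$
\operatorname{avg}_q|\langle\bar x_qF\rangle|^2=\langle RF^1F^2\rangle\le\langle R^2\rangle^{1/2}\langle F^2\rangle,
$$

we have

$$
\|\langle\bar x_qF\rangle\|_2\le Cn^{-1/4}\|F\|_4 .
\tag{S.9}
$$

Here $F$ may depend on $x$, $G$ and other random nodes.

**Lemma S4.** *For every Lipschitz $g$, $\mathcal P_n(g)-E\mathcal P_n(g)\to0$ in probability. Suppose a second parameter sequence is within $O(n^{-1/2})$ of the first and $t$ is regular for it too. Then the two values of $E\mathcal P_n(g)$ differ by $o(1)$.*

*Proof.* Consider samples $(x,G)$ and $(x',G')$, each drawn from one of the two models. Call a coupling of them *close* if

$$
E\Big[\#\{p:x_p\ne x_p'\}+\sum_e|Y_e-Y_e'|\Big]=o(n/\log n).
$$

We claim that every close coupling satisfies

$$
\operatorname{avg}_pE|\xi_p-\xi_p'|\to0 .
\tag{S.10}
$$

Listing the differences between the networks shows that the conditional entropy of $G'$ given $G$ is $o(n)$. Continue the arrivals of $G=G_t$ up to time $t+\eta$, independently of $(G,G')$ given $x$. The chain rule for mutual information gives

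$$
\mathrm{MI}(x;G_{t+\eta}\mid G,G')\ge\mathrm{MI}(x;G_{t+\eta}\mid G)-o(n).
$$

The mutual information in Poisson observations is the time integral of the expected gap in Jensen's inequality for $\phi$, summed over the channels (Atar and Weissman, 2012). In our notation,

$$
\mathrm{MI}(x;G_{t+\eta}\mid G)=\frac{n-1}2\int_t^{t+\eta}v_n(u)\,du .
$$

The same formula holds given $(G,G')$, with $v_n$ replaced by the nonincreasing function $v_n^*$ in which the posterior also conditions on $G'$. Therefore

$$
v_n^*(t)\ge v_n(t+\eta)-o(1)/\eta\ge v_n(t)-C_0\eta-o(1)/\eta .
$$

Letting $\eta\to0$ slowly and using strong convexity of $\phi$, we get

$$
\operatorname{avg}_eE\big(E[W_e\mid G,G']-\langle W_e\rangle\big)^2\to0 .
$$

By (S.4), $\xi_p$ is close on average to $E[x_p\mid G,G']$. In the same way, $\xi'_p$ is close on average to $E[x'_p\mid G,G']$. Since $\operatorname{avg}_pP(x_p\ne x_p')\to0$, this proves (S.10).

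For two parameters within $O(n^{-1/2})$, couple the $x_p$ maximally and use the same $U_{pq}$. The expected number of differences is $O(\sqrt n)$. Thus (S.10) proves the second assertion.

Suppose the first assertion fails. Along a subsequence there are $\epsilon>0$ and events $E_1,E_2$, each of probability at least $\epsilon$, on which the values of $\mathcal P_n(g)$ are separated by at least $\epsilon$. Let $P$ be the product law of $(\omega_1,\dots,\omega_n)$, and write

$$
P=\frac\epsilon2P(\cdot\mid E_j)+\Big(1-\frac\epsilon2\Big)P_j,\qquad j=1,2 .
$$

All four components have bounded densities with respect to $P$. By the inequality of Marton (1986), any law $P'$ can be coupled with the product law $P$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(P'\|P)/2}$. We may thus couple $P(\cdot\mid E_1)$ with $P(\cdot\mid E_2)$, and $P_1$ with $P_2$, at expected distance $O(\sqrt n)$.

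Mixing these couplings gives a coupling of $P$ with itself. The number of differing coordinates has second moment $O(n^{3/2})$, and the maximum degree is $O(\log n)$ in $L^2$. The expected number of differing links is therefore $O(n^{3/4}\log n)$, so the coupling is close. Yet the two values of $\mathcal P_n(g)$ differ by at least $\epsilon$ with probability at least $\epsilon/2$. This contradicts (S.10). ∎

### S3 Adding one node

Add a node $0$, keeping the link means equal to $W/n$. List its neighbors $q_1,\dots,q_k$ with multiplicity and in random order, and let $i$ be its type. Put $\hat x=n^{-1}\sum_{q=1}^nx_q$, $\hat\xi=\langle\hat x\rangle$ and $\dot\mu=\sum_j\zeta_j\dot\mu_j$. Define

$$
\mathcal L(y)=e^{-W(y,\hat x)}\prod_{a=1}^kW(y,x_{q_a})
$$

and

$$
Z=\int_{\mathcal X_i}\mathcal L\,d\mu,\qquad
N=\int_{\mathcal X_i}y\,\mathcal L\,d\mu,\qquad
Q=\int_{\mathcal X_i}\mathcal L\,d\dot\mu+\frac12\int_{\mathcal X_i}\dot{\mathcal L}\,d\mu .
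\tag{S.11}
$$

These functions are smooth in $\hat x$ and linear in each $x_{q_a}$. Their gradients in these arguments are denoted by $\nabla_0$ and $\nabla_a$.

From now on $C_k$ denotes a bound of the form $C^{k+1}$, where $C$ may change from line to line. Call a list *admissible* if it uses no zero block. For admissible lists $1/C_k\le Z\le C_k$, and for the others $Z=0$.

Let $A$ be $Z$, $Q$ or a coordinate of $N$. Write $A^\circ$ for its value at $(\hat\xi;\xi_{q_1},\dots,\xi_{q_k})$. Then

$$
\partial A^\circ=\dot A^\circ+(\nabla_0A^\circ)^T\operatorname{avg}_p\delta_p+\sum_a(\nabla_aA^\circ)^T\delta_{q_a}.
\tag{S.12}
$$

**Lemma S5.** *Let $q_1,\dots,q_k$ be independent uniform nodes, independent of $(x,G)$.*

*(a) $\|\langle A\rangle-A^\circ\|_2\le C_kn^{-1/4}$, and $\|\mathrm{Cov}(A,F)\|_2\le C_kn^{-1/4}\|F\|_4$ for every $F=F(x,G)$.*

*(b) $\|\partial\langle A\rangle\|_2\le C_kn^{1/16}$.*

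*(c) Let $\gamma=\gamma(\hat\xi;\xi_{q_1},\dots,\xi_{q_k})$. Suppose that $\gamma$ and its derivatives up to order $2r+4$ in the last $k$ arguments are bounded by $C_k$ on a fixed neighborhood of $\mathcal X$ in each argument. Then*

$$
E\Big|\operatorname{avg}_{q_1,\dots,q_k}\gamma\,\big(\partial\langle A\rangle-\partial A^\circ\big)\Big|\le C_kn^{-1/4}.
$$

*(d) $\|\partial^2\langle Z\rangle\|_1\le C_kn^{3/4}$.*

*Proof.* Substitute $x_{q_a}=\xi_{q_a}+\bar x_{q_a}$, and expand to first order in $\hat x-\hat\xi=O_*(n^{-1/2})$. Then $A-A^\circ$ is a sum of at most $C_k$ terms of four kinds:

1. terms linear in one $\bar x_{q_a}$ or in $\hat x-\hat\xi$;
2. terms multilinear in two or more of the $\bar x_{q_a}$;
3. terms multilinear in $\hat x-\hat\xi$ and at least one $\bar x_{q_a}$;
4. a Taylor remainder of second order in $\hat x-\hat\xi$.

In the first three kinds, the coefficients are functions of $G$ and the list, and are bounded by $C_k$. If a term contains $\bar x_{q_a}$, it equals $\bar x_{q_a}^TF_a$, where $F_a$ does not depend on $q_a$.

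For (a), apply (S.9) to $F_a$ and to $F_a\bar F$. The remaining terms are $O_*(C_kn^{-1/2})$. The same argument applies to $\dot A$.

For (b) and (c), apply $\partial_*\langle\cdot\rangle$ to each term. The first kind gives the last two terms of (S.12). The fourth kind gives $O_*(C_kn^{-1/2})$. Indeed, the remainder is $O_*(C_k/n)$, and it changes by $O_*(C_kn^{-3/2})$ when a node outside the list is replaced.

For the second and third kinds we use the identity

$$
\mathcal D(\bar x_q^TF)=\bar x_q^T\mathcal DF+\int\rho_q(y)(y-x_q)^TF^{q\to y}\,\dot\mu_{i(q)}(dy)
\tag{S.13}
$$

with $q=q_a$ and $F=F_a$. In both cases $\mathcal DF_a=O_*(C_k)$. By (S.9), the posterior mean of the first term has $L^2$ norm at most $C_kn^{-1/4}$.

For the third kind, the integral in (S.13) is $O_*(C_kn^{-1/2})$. Also $F_a\bar S=O_*(C_k)$, so (S.9) bounds $\langle\bar x_{q_a}^TF_a\bar S\rangle$ by $C_kn^{-1/4}$ in $L^2$.

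For the second kind, when the list has no repetitions the integral in (S.13) is linear in some other $\bar x_{q_b}$. We then apply (S.9) in the index $q_b$. Repetitions have probability at most $k^2/n$ and contribute at most $C_kn^{-1/4}$ in $L^2$, by Hölder's inequality.

We have shown that, up to an error of $L^2$ norm $C_kn^{-1/4}$, the difference $\partial\langle A\rangle-\partial A^\circ$ is the sum of $\langle f\bar S\rangle$ over the terms $f$ of the second kind. If $f$ has $j\ge2$ factors, averaging over their indices gives

$$
E\langle f\bar S\rangle^2\le C_kE\langle R^j\bar S^1\bar S^2\rangle
\le C_k\big(E\langle R^2\rangle\big)^{7/8}\|\bar S\|_{16}^2\le C_kn^{1/8}.
$$

Together with (S.12) and Lemma S3, this proves (b).

For (c), fix all indices except two that occur in $f$. Apply a smooth cutoff to $\gamma$ in those two arguments and expand it in a Fourier series. The coefficient at $(l,l')$ is at most $C_k(1+|l|)^{-r-2}(1+|l'|)^{-r-2}$. The average of $\gamma f$ over the two indices is therefore at most $C_k\Omega^2$ in absolute value. Since $\Omega$ is bounded,

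$$
E[\Omega^2|\bar S|]\le C(E\Omega^2)^{3/4}\|\bar S\|_4\le Cn^{-1/4}.
$$

This proves (c).

For (d), put $\chi_p=1/n+\#\{a:q_a=p\}$, so that $\sum_p\chi_p=k+1$. Replacing $x_p$ changes $Z$ and $\dot Z$ by at most $C_k\chi_p$. A mixed difference of $Z$ in distinct nodes $p,p'$ is at most $C_k\chi_p\chi_{p'}$. Let $Z_1=\dot Z+\mathcal DZ$. These bounds and (S.3) show that

$$
Z_1,\qquad \dot Z_1,\qquad \mathcal DZ_1,\qquad \mathcal D(SZ)-S\mathcal DZ-Z\mathcal DS
$$

are all $O_*(C_k)$. Hence $\mathcal A^2Z=Z\mathcal AS+2SZ_1+O_*(C_k)$. Differentiating $\tilde L\langle Z\rangle$ twice gives

$$
\partial^2\langle Z\rangle=\mathrm{Cov}(Z,\mathcal AS)-2\langle S\rangle\,\partial\langle Z\rangle+O_*(C_k\sqrt n).
$$

Now (d) follows from (a), (b) and Lemma S1. ∎

### S4 Concentration of the observed information

Let $\mathcal P$ be a probability measure on $\mathcal X$. A *star* consists of a type $i$ and a finite list $y_1,\dots,y_k\in\mathcal X$. Evaluate (S.11) with $\hat x$ replaced by the mean of $\mathcal P$ and $x_{q_a}$ replaced by $y_a$. The density $Z/k!$ with respect to $\mathcal P^{\otimes k}$, summed over $i$ and $k$, defines a probability law on stars. Denote its expectation by $\mathbb E$, and put $\xi=N/Z$ and $s=Q/Z$.

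Let $u\in\mathbb R$ and $\delta\in L^2(\mathcal P;\mathbb R^r)$, with $\delta(y)$ supported in the same block as $y$. In analogy with (S.12), define the derivation

$$
dA=u\dot A+(\nabla_0A)^T\!\int\delta\,d\mathcal P+\sum_a(\nabla_aA)^T\delta(y_a).
$$

We call $(u,\delta)$ a *solution* if $\xi$ has law $\mathcal P$ and

$$
\mathbb E[d\xi\mid\xi]=\delta(\xi).
\tag{S.14}
$$

Its node score and link score are

$$
\tau=d\log Z,\qquad
\kappa(y,y')=\frac{u\dot W(y,y')+W(\delta(y),y')+W(y,\delta(y'))}{W(y,y')}.
$$

The following symmetry identity replaces uniqueness in (S.14).

**Lemma S6.** *Any two solutions $(u_1,\delta^{(1)})$ and $(u_2,\delta^{(2)})$ satisfy*

$$
u_1\mathbb E[s\tau_2]=\mathbb E[\tau_1\tau_2]-\frac12\iint W\kappa_1\kappa_2\,d\mathcal P\,d\mathcal P=u_2\mathbb E[s\tau_1].
$$

*Proof.* Adding a point $y$ to a star multiplies $Z$ by $W(\xi,y)$. Let $\xi^{-a}$ be the value of $\xi$ with $y_a$ removed. For a square integrable function $b$ that vanishes on zero blocks, set

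$$
\mathsf Tb=\sum_a\frac{b(\xi^{-a},y_a)}{W(\xi^{-a},y_a)}-\int b(\xi,y)\,\mathcal P(dy).
$$

Let $f$ be a symmetric function of the star, and let $f^{+y}$ be its value after $y$ is added. Shifting $k$ by one in the series that defines $\mathbb E$ gives

$$
\mathbb E[f\,\mathsf Tb]=\mathbb E\int b(\xi,y)(f^{+y}-f)\,\mathcal P(dy).
$$

For $f=\tau_2$, the multiplication rule gives

$$
\tau_2^{+y}-\tau_2=\frac{u_2\dot W(\xi,y)+W(d_2\xi,y)+W(\xi,\delta^{(2)}(y))}{W(\xi,y)} .
$$

Conditioning on $\xi$ and using (S.14), we obtain

$$
\mathbb E[\tau_2\,\mathsf Tb]=\iint b\,\kappa_2\,d\mathcal P\,d\mathcal P .
\tag{S.15}
$$

Direct differentiation of $Z$ shows that

$$
\tau_1=u_1s+\mathsf Tb_1,\qquad b_1(y,y')=\tfrac12u_1\dot W(y,y')+W(y,\delta^{(1)}(y')).
$$

The symmetrization of $b_1$ is $W\kappa_1/2$, and $\kappa_2$ is symmetric. Thus (S.15) gives the first equality. Exchanging the two solutions gives the second. All the series converge absolutely, since their $k$th terms are at most $C_k/k!$. ∎

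**Proposition S1.** *Under the standing assumptions, including regularity of $t$, suppose $E\mathcal P_n\to\mathcal P$ weakly. Then for the limiting parameter and direction there is a solution with $u=1$. The number*

$$
I=\mathbb E\tau^2-\frac12\iint W\kappa^2\,d\mathcal P\,d\mathcal P
\tag{S.16}
$$

*is the same for all such solutions, and $E|J_n-I|\to0$.*

*Proof.* A superscript $+$ refers to the network with node $0$ added. For a function $\Psi$ of that network,

$$
E[\Psi\mid G]=\sum_{i,k}\frac1{k!}\operatorname{avg}_{q_1,\dots,q_k}\langle Z\rangle\Psi .
\tag{S.17}
$$

Put $\tau_n=\partial\log\langle Z\rangle$. Bayes' formula gives

$$
\xi_0^+=\frac{\langle N\rangle}{\langle Z\rangle},\qquad
\langle s_0\rangle^+=\frac{\langle Q\rangle}{\langle Z\rangle},\qquad
\xi_1^+-\xi_1=\frac{\mathrm{Cov}(x_1,Z)}{\langle Z\rangle},\qquad
J_n^+-J_n=-\frac{\partial\tau_n}n .
$$

Since $\sum_kC_k/k!<\infty$, Lemma S5 yields

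$$
\begin{aligned}
\|\xi_1^+-\xi_1\|_2+\|J_n^+-J_n\|_1&\le Cn^{-1/4},\\
\|\tau_n\|_2+\|\delta_0^+\|_2+\|\partial\langle s_0\rangle^+\|_2&\le Cn^{1/16}.
\end{aligned}
\tag{S.18}
$$

By exchangeability, the second bound also holds for $\delta_1^+$. Let $\varphi$ be bounded and Lipschitz, and put $U=\varphi(J_n)$ and $U^+=\varphi(J_n^+)$. Then $\|U^+-U\|_2\le Cn^{-1/8}$.

*Step 1: three approximate identities.* The relations $E[\xi_1^+\mid G]=\xi_1$ and $E[\langle s_0\rangle^+\mid G]=0$ hold along the whole line near the parameter, with conditional expectations defined by (S.17). Differentiating them and using $E[\tau_n\mid G]=0$ gives

$$
\begin{aligned}
E[\delta_1^+\mid G]&=\delta_1-E[(\xi_1^+-\xi_1)\tau_n\mid G],\\
E[\partial\langle s_0\rangle^+\mid G]&=-E[\langle s_0\rangle^+\tau_n\mid G].
\end{aligned}
$$

Let $g:\mathbb R^r\to\mathbb R^r$ be smooth with compact support. The enlarged network is exchangeable and $U^+$ is symmetric in its nodes. Hence $Eg(\xi_1^+)=Eg(\xi_0^+)$, and

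$$
\begin{aligned}
E[U^+g(\xi_1^+)^T\delta_1^+]&=E[U^+g(\xi_0^+)^T\delta_0^+],\\
E[U^+J_n^+]&=-\frac{n+1}nE[U^+\partial\langle s_0\rangle^+].
\end{aligned}
$$

By (S.18) and Lemma S1, we can replace $U^+$, $g(\xi_1^+)$ and $J_n^+$ by $U$, $g(\xi_1)$ and $J_n$, with error $O(n^{-1/16})$. The differentiated relations then give

$$
\begin{aligned}
Eg(\xi_1)&=Eg(\xi_0^+)+o(1),\\
E[Ug(\xi_1)^T\delta_1]&=E[Ug(\xi_0^+)^T\delta_0^+]+o(1),\\
E[UJ_n]&=E[U\langle s_0\rangle^+\tau_n]+o(1).
\end{aligned}
\tag{S.19}
$$

*Step 2: passage to the limit.* By Lemma S3,

$$
\big|E[U\operatorname{avg}_pg(\xi_p)^T\delta_p]\big|\le C\big(E\mathcal P_n(|g|^2)\big)^{1/2}.
$$

Every subsequence therefore has a further subsequence along which $EU\to u$ and

$$
E[U\operatorname{avg}_pg(\xi_p)^T\delta_p]\to\int g^T\delta\,d\mathcal P
\tag{S.20}
$$

for all continuous $g$, with some $\delta\in L^2(\mathcal P;\mathbb R^r)$. This function has the required block support, because each $\delta_p$ does.

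Expand the right sides of (S.19) by (S.17). The last two are linear in $\partial\langle Z\rangle$ and $\partial\langle N\rangle$. Their coefficients are functions of $\langle Z\rangle,\langle N\rangle,\langle Q\rangle$ with Lipschitz constants $C_k$. By Lemma S5(a,b), we may evaluate these coefficients at $Z^\circ,N^\circ,Q^\circ$, with total error $O(n^{-3/16})$.

The resulting coefficients, set to zero on inadmissible lists, satisfy the hypothesis of Lemma S5(c). We may therefore replace $\partial\langle Z\rangle$ and $\partial\langle N\rangle$ by the expressions (S.12). The first line of (S.19) needs only Lemma S5(a).

Each remaining term is an average of a continuous function of the posterior means, multiplied by at most one $\delta_p$. By Lemma S4, $\mathcal P_n\to\mathcal P$ in probability. The averages over the other indices thus converge in probability, uniformly in $\xi_p$. As $\operatorname{avg}_p|\delta_p|$ is bounded in $L^2$, we can apply (S.20) to each term, and the series in $k$ is dominated by $\sum_kC_k/k!$. The limits of (S.19) are

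$$
\int g\,d\mathcal P=\mathbb Eg(\xi),\qquad
\int g^T\delta\,d\mathcal P=\mathbb E[g(\xi)^Td\xi],\qquad
E[UJ_n]\to\mathbb E[s\tau].
$$

In particular, $(u,\delta)$ is a solution.

*Step 3: conclusion.* Taking $\varphi\equiv1$ gives a solution with $u=1$. By Lemma S6, all such solutions have the same value (S.16), and every solution satisfies $\mathbb E[s\tau]=uI$. Step 2 now shows that

$$
E[\varphi(J_n)(J_n-I)]\to0
$$

for every bounded Lipschitz $\varphi$. Choosing $\varphi(z)=\max\{-1,\min\{1,z-I\}\}$ gives $E|J_n-I|\to0$. ∎

### S5 Proof of Theorem 4.1

We first treat the Poisson version. Let $\tilde P_h$ be its law at $\vartheta=h/\sqrt n$, with expectation $\tilde E_h$. Put

$$
\ell(h)=\log\frac{\tilde L_{h/\sqrt n}}{\tilde L_0},\qquad
\varepsilon_n(t,h)=\tilde E_h|\ell''(h)+I_n(t)|,
$$

where $I_n(t)$ is computed at $\vartheta=0$. The variable $-\ell''(h)$ differs from $J_n$, computed at $h/\sqrt n$, by $1/n$ times the score in the direction of the second derivative of the path. By Lemma S1, this difference is $O_*(n^{-1/2})$ and $\varepsilon_n$ is uniformly bounded.

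Fix $h$ and $C_0$. Let $t_n\in\mathcal T$ be regular with constant $C_0$ at both $\vartheta=0$ and $\vartheta=h/\sqrt n$. Pass to a subsequence on which $t_n$ and $\tilde E_0\mathcal P_n$ converge. By Lemma S4, $\tilde E_h\mathcal P_n$ has the same limit. Proposition S1 therefore gives the same number $I$ for the two parameter sequences, and so $\varepsilon_n(t_n,h)\to0$.

The values of $t$ that we excluded have measure at most $C/C_0$. Since $C_0$ is arbitrary, $\int_{\mathcal T}\varepsilon_n(t,h)\,dt\to0$. By dominated convergence,

$$
b_n=\int_{\mathcal T}\int_0^{\vartheta_0\sqrt n}e^{-h}\varepsilon_n(t,h)\,dh\,dt\to0 .
$$

Let $\mathcal T_n$ be the set on which the inner integral is at most $\sqrt{b_n}$. Then $\mathrm{Leb}(\mathcal T\setminus\mathcal T_n)\le\sqrt{b_n}$.

Take $t_n\in\mathcal T_n$ and fix $H,M>0$. Let $\sigma$ be the minimum of $H$ and the first $h$ at which $\ell(h)=-M$. On $\{h\le\sigma\}$ we have $\tilde L_0\le e^M\tilde L_{h/\sqrt n}$, so

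$$
\tilde E_0\int_0^\sigma|\ell''(h)+I_n|\,dh\le e^M\int_0^H\varepsilon_n(t_n,h)\,dh\to0 .
$$

Thus $\ell(h)=h\Delta_n-h^2I_n/2+o_P(1)$ uniformly on $[0,\sigma]$. As $\Delta_n$ is tight and $I_n$ is bounded, $\limsup_n\tilde P_0(\sigma<H)$ tends to zero as $M\to\infty$. This proves the expansion for the Poisson version.

The same argument can be run backwards from $H$ under $\tilde P_H$, since $\ell'(H)$ is tight under that law. Hence $\ell(H)$ is tight under both $\tilde P_0$ and $\tilde P_H$, and the two laws are mutually contiguous.

We now pass to the Bernoulli model, whose laws we denote by $P_h$. Given $x$, the ratio of the Poisson to the Bernoulli probability of a simple graph has logarithm

$$
\sum_e\Big\{-\frac{W_e}n-\log\Big(1-\frac{W_e}n\Big)\Big\}+\sum_eY_e\log\Big(1-\frac{W_e}n\Big).
$$

This is bounded above. By Chebyshev's inequality it equals $-\beta_n+o_P(1)$ in the Bernoulli model, where $\beta_n=\frac14\iint W^2d\mu\,d\mu$ is bounded and may be evaluated at $\vartheta=0$. Integrating out $x$ gives

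$$
\sum_{G\text{ simple}}\big|\tilde P_h(G)-e^{-\beta_n}P_h(G)\big|\to0,
\tag{S.21}
$$

uniformly for bounded $h$ and $t\in\mathcal T$.

It follows that $P_0$ is contiguous to $\tilde P_0$, that $P_0$ and $P_h$ are mutually contiguous, and that their log likelihood ratio is $\ell(h)+o_P(1)$. This proves (4.1).

Finally, consider a subsequence on which $I_n\to I$ and $\Delta_n$ converges in law under $P_0$ to some $\Delta$. By Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4), contiguity implies that the limiting likelihood ratio has mean one. Thus $Ee^{h\Delta}=e^{h^2I/2}$ for all $h\ge0$, and $\Delta\sim N(0,I)$. ∎

### S6 Proofs of Proposition 4.1 and the corollaries

*Proof of Proposition 4.1.* Fix $i$ and choose $j$ for which $B_{ij}$ is free. Regard $\Sigma_i$ and $\Sigma_j$ as invertible $K$-by-$K$ matrices, and put $\Gamma=\Sigma_i^{1/2}B_{ij}\Sigma_j^{1/2}$. The sequences alternating between $i$ and $j$ give the vectors

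$$
\Sigma_i^{1/2}(\Gamma\Gamma^T)^k\Sigma_i^{1/2}\mathbf 1_K,\qquad k=0,\dots,K-1 .
$$

They are independent if $\Gamma$ is symmetric, has distinct positive eigenvalues, and has no eigenvector orthogonal to $\Sigma_i^{1/2}\mathbf 1_K$. Their determinant is therefore a nonzero polynomial in the free entries of $B_{ij}$, and it vanishes only on a null set. Take the union of these null sets over $i$. ∎

Both corollaries use tree moments. For a finite tree $T$ whose nodes $v$ carry types $i(v)$, put

$$
\mathsf m_T=\int\prod_{\{v,v'\}\in T}W(y_v,y_{v'})\prod_v1_{\mathcal X_{i(v)}}(y_v)\,\mu(dy_v).
$$

Count the injective, type-preserving embeddings of $T$ in $G$, and normalize by a factor depending only on $n$ and $T$. This gives an unbiased estimator of $\mathsf m_T$ in both versions of the model. By (S.1), its variance is $O(1/n)$.

Fixing the variable at one end of a typed path and integrating out the others gives a linear function of that variable. Under Assumption 4.2 we can choose $K$ paths for each root type so that these functions form a vector $Vy$, with $V$ invertible and block diagonal. Gluing paths at their roots shows that every mixed moment of $Vy$, for $y\sim\mu$, is a tree moment or zero.

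**Lemma S7.** *In the setting of Corollary 4.1, there are compact sets $\Theta'\subset\Theta$ of prior mass arbitrarily close to one with the following properties. Some estimator is $\sqrt n$-consistent uniformly on $\Theta'$. For large $n$, the eigenvalues of $I_n(\theta)$ are bounded away from zero and infinity on $\Theta'$.*

*Proof.* Suppose that $\theta$ satisfies Assumption 4.2 and that $\theta'$ has the same tree moments. Let $V'$ be built from the same paths at $\theta'$. Then $Vy$ and $V'y'$ have the same law, where $y\sim\mu$ and $y'\sim\mu'$. Comparing second moments shows that $V'$ is invertible. The block diagonal matrix $O=V'^{-1}V$ maps $\mu$ to $\mu'$. Both supports have the standard simplex of $\mathbb R^r$ as their convex hull, so $O$ is a permutation matrix.

Put $\Sigma=\sum_i\Sigma_i$. Joining the roots of two paths by a link gives

$$
V\Sigma B\Sigma V^T=V'\Sigma'B'\Sigma'V'^T .
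$$

As $V'\Sigma'=V\Sigma O^T$, this means $B=O^TB'O$. Thus $\theta'$ is a relabeling of $\theta$.

The tree moments are analytic on the connected set of all positive parameters. Their gradients therefore have maximal rank outside a closed null set. If this rank were smaller than the dimension of $\theta$, the constant rank theorem would give a curve on which Assumption 4.2 holds and all tree moments are constant. This contradicts the identifiability just proved.

Take $\Theta'$ compact within the set where Assumption 4.2 holds and the rank is full. By compactness, finitely many tree moments have full rank throughout $\Theta'$, and so they separate nearby points of it. Finitely many more separate the remaining pairs. The resulting moment map has a Lipschitz inverse on the image of $\Theta'$. Minimum distance estimation over $\Theta'$ is then uniformly $\sqrt n$-consistent. The Cramér–Rao inequality for the tree counts bounds $I_n$ from below, and Lemma S1 bounds it from above. ∎

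*Proof of Corollary 4.1.* Fix a set $\Theta'$ from Lemma S7 and $M>0$. For $|h|\le M$ put

$$
\mathcal E_n(h)=\frac{L_{\theta+h/\sqrt n}}{L_\theta},\qquad
\mathcal G_n(h)=\exp\big(h^T\Delta_n-\tfrac12h^TI_nh\big),
$$

and

$$
d_n(\theta,h)=E_\theta\min\Big\{1,\Big|\log\frac{\mathcal E_n(h)}{\mathcal G_n(h)}\Big|\Big\}
+\big|E_\theta e^{\mathrm ih^T\Delta_n}-e^{-h^TI_nh/2}\big| .
$$

Dirichlet laws are smooth in their parameters in total variation. Theorem 4.1 thus shows, for each $(B,\boldsymbol\alpha)$ and each direction $(\dot B,\dot{\boldsymbol\alpha})$, that

$$
\int_1^2d_n\big((tB,\boldsymbol\alpha),(t\dot B,\dot{\boldsymbol\alpha})\big)\,dt\to0 .
$$

Integrating over a compact set of parameters and directions, and changing variables, gives

$$
\int_{\Theta'}\int_{|h|\le M}d_n(\theta,h)\,dh\,d\theta\to0 .
\tag{S.22}
$$

The variables $\Delta_n$ are uniformly tight on $\Theta'$. Since $M$ is arbitrary, (S.22) implies that the bounded Lipschitz distance between the law of $I_n^{-1/2}\Delta_n$ and the standard normal law tends to zero in measure on $\Theta'$.

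Along any sequence with $d_n\to0$, the mean-one variables $\mathcal E_n(h)$ have only mean-one limits in law. They are therefore uniformly integrable. Consequently (S.22) gives, for each $C$,

$$
\int_{\Theta'}E_\theta\Big[1_{\{|\Delta_n|\le C\}}\int_{|h|\le M}|\mathcal E_n(h)-\mathcal G_n(h)|\,dh\Big]d\theta\to0 .
$$

The prior density is continuous and positive. Hence the posterior and the stated normal law, both conditioned on the ball of radius $M/\sqrt n$ about $\theta$, merge in total variation on average over $\Theta'$.

By Lemma S7 and tightness, the expected normal mass outside this ball is small for large $M$. To bound the posterior mass outside it, draw $\theta$ from the prior, $G$ from the model and $\theta^*$ from the posterior. The pairs $(\theta,G)$ and $(\theta^*,G)$ have the same law. Both $\theta$ and $\theta^*$ are therefore within $M/(2\sqrt n)$ of the estimator in Lemma S7, except with probability at most $2\Pi(\Theta\setminus\Theta')+C/M^2$.

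Let $n\to\infty$, then $M\to\infty$, and then enlarge $\Theta'$. The expected total variation distance in the corollary tends to zero in prior measure, and hence in Lebesgue measure on $\Theta$. Define $\Theta_n$ as the set where $I_n$ is nonsingular and both distances are below a suitable sequence tending to zero. ∎

*Proof of Corollary 4.2.* The path $\epsilon\mapsto(1-\epsilon)\mu_i+\epsilon\nu_i$ satisfies Assumption 4.3. By Lemma S1, the Fisher information of the Poisson version is $O(n)$ uniformly along it. The Hellinger distance between the two hypotheses is therefore $O(\sqrt n\,\epsilon_n)$ in that version. Part (a) follows from (S.21), whose proof did not use regularity of $t$.

For (b), choose the paths defining $V$ at the null model, and let $V_\epsilon$ be the corresponding matrix at $\epsilon$. It is invertible for small $\epsilon$. With $F=V_\epsilon y$ and $y$ drawn from the membership law at $\epsilon$, define

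$$
D(\epsilon)=\min_{\Gamma\in\mathbb R^{r^2\times r}}E|F\otimes F-\Gamma F|^2 .
$$

This least squares residual is a smooth function of finitely many tree moments near their null values. Since $V_\epsilon$ and its inverse are bounded, it is within constant factors of $\min_\Gamma E|y\otimes y-\Gamma y|^2$.

Exactly one linear map agrees with $y\otimes y$ at all the vertices. It corresponds to $y\mapsto\operatorname{diag}(y)$, and it disagrees with $y\otimes y$ at every other point of $\mathcal X$. Thus $D(0)=0$. With $\nu=\sum_i\zeta_i\nu_i$, for small $\epsilon$ we also have

$$
D(\epsilon)\ge c\,\epsilon\min_\Gamma\int|y\otimes y-\Gamma y|^2\,(\mu+\nu)(dy)\ge c'\epsilon .
$$

The plug-in estimator of $D$ based on tree counts has error $O_P(n^{-1/2})$. Rejecting when it exceeds $(\epsilon_n/\sqrt n)^{1/2}$ proves (b).

The lower bound on $D$ also shows that some tree moment has a nonzero derivative in $\epsilon$ at zero. Tree moments depend on $t$ through a power of $t$, so this derivative is bounded away from zero on $\mathcal T$. The Cramér–Rao inequality gives $I_n\ge c>0$. By Theorem 4.1, the log likelihood ratio is asymptotically normal with variance $h^2I_n$ and mean $-h^2I_n/2$ under the null hypothesis. By Le Cam's third lemma, it has the same asymptotic variance and mean $h^2I_n/2$ under the alternative. The Neyman–Pearson lemma gives (c). ∎

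## References

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). "Mixed membership stochastic blockmodels." *Journal of Machine Learning Research*, 9: 1981–2014.

Aizenman, M., Sims, R., and Starr, S. L. (2003). "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model." *Physical Review B*, 68: 214403.

Atar, R. and Weissman, T. (2012). "Mutual information, relative entropy, and estimation in the Poisson channel." *IEEE Transactions on Information Theory*, 58(3): 1302–1318.

Bickel, P. J., Chen, A., and Levina, E. (2011). "The method of moments and degree distributions for network models." *The Annals of Statistics*, 39(5): 2280–2301.

Bickel, P., Choi, D., Chang, X., and Zhang, H. (2013). "Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels." *The Annals of Statistics*, 41(4): 1922–1943.

Celisse, A., Daudin, J.-J., and Pierre, L. (2012). "Consistency of maximum-likelihood and variational estimators in the stochastic block model." *Electronic Journal of Statistics*, 6: 1847–1899.

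Coja-Oghlan, A., Krzakala, F., Perkins, W., and Zdeborová, L. (2018). "Information-theoretic thresholds from the cavity method." *Advances in Mathematics*, 333: 694–795.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. (2011). "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications." *Physical Review E*, 84: 066106.

Dominguez, T. and Mourrat, J.-C. (2024). "Critical point representation of the mutual information in the sparse stochastic block model." arXiv:2406.15233.

Gu, Y. and Polyanskiy, Y. (2023). "Uniqueness of BP fixed point for the Potts model and applications to community detection." arXiv:2303.14688.

Hopkins, S. B. and Steurer, D. (2017). "Efficient Bayesian estimation from few samples: Community detection and related problems." In *58th IEEE Symposium on Foundations of Computer Science*, 379–390.

Huang, W., Liu, Y., and Chen, Y. (2020). "Mixed membership stochastic blockmodels for heterogeneous networks." *Bayesian Analysis*, 15(3): 711–736.

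Last, G. (2016). "Stochastic analysis for Poisson processes." In *Stochastic Analysis for Poisson Point Processes*, 1–36. Springer.

Le Cam, L. and Yang, G. L. (1988). "On the preservation of local asymptotic normality under information loss." *The Annals of Statistics*, 16(2): 483–520.

Marton, K. (1986). "A simple proof of the blowing-up lemma." *IEEE Transactions on Information Theory*, 32(3): 445–446.

Montanari, A. (2008). "Estimating random variables from random sparse observations." *European Transactions on Telecommunications*, 19(4): 385–403.

Mossel, E., Neeman, J., and Sly, A. (2015). "Reconstruction and estimation in the planted partition model." *Probability Theory and Related Fields*, 162: 431–461.

Sun, Y. and Han, J. (2012). *Mining Heterogeneous Information Networks: Principles and Methodologies*. Morgan & Claypool Publishers.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

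Yedidia, J. S., Freeman, W. T., and Weiss, Y. (2005). "Constructing free-energy approximations and generalized belief propagation algorithms." *IEEE Transactions on Information Theory*, 51(7): 2282–2312.

Yu, Q. and Polyanskiy, Y. (2022). "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations." arXiv:2211.15242.

Zhong, C., Mukherjee, S., and Sen, B. (2025). "Variational inference for latent variable models in high dimensions." arXiv:2506.01893.
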